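# Derandomization of Hypothesis Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the hypothesis stability of a randomized learning algorithm survives when its random seed is taken away. For binary classification from $m$ i.i.d. examples, every randomized algorithm has a deterministic version whose stability parameter and expected error are larger by at most $O(\log m/m)$, under all distributions at once. The loss in stability is optimal up to a constant factor. A similar upper bound holds for arbitrary bounded losses on finite domains when no example has probability close to one, with an extra term that is doubly logarithmic in the domain size.

These deterministic algorithms use the order of the examples, and they must: a symmetric deterministic classifier that can learn a single noisy label has worst-case stability $\Omega(1/\sqrt m)$. We nearly attain this bound when both labels have probability bounded away from zero. Subbagging an arbitrary classifier, with a voting threshold computed from the label count, gives a symmetric deterministic classifier with stability $O(\log m/\sqrt m)$ whose expected error is within $O(\log^2 m/\sqrt m)$ of that of the base classifier. No margin condition is needed.

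**Keywords:** stability, randomized learning algorithms, derandomization, bagging, influences, lower bounds.

## 1. Introduction

Hypothesis stability measures how much deleting one training example changes the loss at a test point. It yields bounds on the leave-one-out error that do not involve the complexity of a hypothesis class (Devroye and Wagner, 1979; Kearns and Ron, 1999; Bousquet and Elisseeff, 2002). Elisseeff, Evgeniou and Pontil (2005) extended these bounds from symmetric deterministic algorithms to randomized ones. Their proofs pass through an intermediate class, the deterministic algorithms that depend on the order of the data. They also pointed out that the theory lacked lower bounds.

This leaves open whether the three classes differ in the stability they can achieve. For convex losses one can average predictions over seeds and orderings, which increases neither the expected error nor the expected change in a prediction. For classification the average is not a label, and rounding it can destroy its stability. The *goal of this paper* is to compare the three classes. For learning a fixed VC class with at least two elements to expected excess error $\alpha$, where $m^{-1/2}\lesssim\alpha\le1/8$, we obtain the following optimal worst-case stabilities.

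| Randomized | Deterministic | Symmetric deterministic |
|---|---|---|
| $\Theta\left(\frac1{\alpha m}\right)$ | $\Theta\left(\frac1{\alpha m}+\frac{\log m}{m}\right)$ | $\Omega\left(\frac1{\sqrt m}\right)$ |

The last entry is tight up to a factor $\log m$ when both labels have probability at least $1/4$ and $\alpha\gtrsim\log^2m/\sqrt m$. The upper bounds come from transformations that apply to arbitrary algorithms. Thus nearly all that randomization adds to hypothesis stability is already supplied by asymmetry.

The closest earlier work concerns bagging (Breiman, 1996). Soloff, Barber and Willett (2024a) proved that bagging stabilizes any bounded real-valued algorithm, and Barber and Samworth (2026) treat more general ensembles. For classification, Soloff, Barber and Willett (2024b) obtain stability on every data set by returning a *set* of labels. Our classifiers return one label, and our guarantees are on average over an i.i.d. sample. Trade-offs between accuracy and other notions of stability appear in Dagan and Feldman (2020) and Chakraborty, Luo and Barber (2026). Hopkins and Moran (2025) count the random bits needed for replicability and privacy. We know of no earlier derandomization theorem for hypothesis stability.

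Section 2 recalls the definitions. Section 3 proves the derandomization results (Theorems 4 and 5) and the lower bounds (Theorems 6 and 7). Section 4 treats subbagging (Theorem 9) and VC classes (Theorem 10). Two proofs are deferred to the appendices.

## 2. Hypothesis Stability for Three Classes of Algorithms

### 2.1 Basic Notation

Examples $z=(x,y)$ lie in a standard Borel space $\mathcal Z=\mathcal X\times\mathcal Y$. We order $\mathcal Z$ by identifying it with a Borel subset of the line. The training set $\mathcal D=(z_1,\dots,z_m)$, with $m\ge8$, is drawn i.i.d. from $P$. We write $\mathcal D^{\setminus i}$ for $\mathcal D$ with position $i$ left empty, and $\mathcal D^i$ for $\mathcal D$ with $z_i$ replaced by an independent copy $z'$. The largest mass that $P$ gives to one example is $\tau=\tau(P)$.

An algorithm $A$ maps a training set, possibly with one empty position, and an independent seed $\mathbf r$ to a predictor $f_{\mathcal D,\mathbf r}$. It is *deterministic* if it ignores $\mathbf r$, and *symmetric* if it ignores the order of the positions. All maps are assumed measurable. For a loss $\ell$ with values in $[0,1]$, the expected error is
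$$R(A,P)=\mathbf E_{\mathcal D,\mathbf r,z}\,\ell(f_{\mathcal D,\mathbf r},z).$$
Except in Theorem 5, labels and predictions lie in $\{0,1\}$ and $\ell$ is the classification loss. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Hypothesis Stability

**Definition 1 (Elisseeff et al., 2005)** *The hypothesis stability and the pointwise hypothesis stability of $A$ under $P$ are*
$$\beta(A,P)=\max_i\mathbf E\left|\ell(f_{\mathcal D,\mathbf r},z)-\ell(f_{\mathcal D^{\setminus i},\mathbf r},z)\right|,\qquad \beta'(A,P)=\max_i\mathbf E\left|\ell(f_{\mathcal D,\mathbf r},z_i)-\ell(f_{\mathcal D^{i},\mathbf r},z_i)\right|.$$

By Theorem 9 of that paper, with probability $1-\delta$ the generalization error exceeds the leave-one-out error by at most
$$\sqrt{(2+12m\beta)/(\delta m)}.\tag{1}$$
Accordingly, an algorithm is called stable there if $\beta=O(1/m)$.

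**Example 1 (Nearest neighbor with ties)** *Let $\mathcal X$ be finite. Give the positions random priorities, and predict at $x$ the label of the highest-priority example with input $x$, or $0$ if there is none. Each position is used with probability at most $1/m$, so $\beta\le1/m$ for every $P$. If ties are instead broken by index, then the first example decides the prediction when $\mathcal X$ is a single point, and $\beta$ is of constant order for noisy labels.*

### 2.3 Averages over Subsamples

The next inequality is due to Soloff et al. (2024a). We include the short proof.

**Lemma 2** *Let $h$ map the $k$-subsets of $\{1,\dots,n\}$ to $[0,1]$, where $k<n$ and $n\ge2$. Let $\bar h$ be its mean, and $\bar h_j$ its mean over the subsets that omit $j$. Then*
$$\frac1n\sum_j\bar h_j=\bar h,\qquad \frac1n\sum_j(\bar h_j-\bar h)^2\le\frac{k}{4(n-k)(n-1)}.$$

**Proof** Let $\xi_j$ indicate that $j$ lies in a uniform $k$-subset. Then $\bar h_j-\bar h=-\frac n{n-k}\operatorname{Cov}(h,\xi_j)$. The covariances sum to zero because $\sum_j\xi_j=k$. The covariance matrix of $(\xi_j)$ has norm $\frac{k(n-k)}{n(n-1)}$, and $\sum_j\operatorname{Cov}(h,\xi_j)^2$ is at most this norm times $\operatorname{Var}h\le1/4$. ■

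## 3. Stability of Deterministic Algorithms

### 3.1 Informal Reasoning

The order of an i.i.d. sample is a source of randomness (von Neumann, 1951), and taking a seed from the input is a known method of derandomization (Goldreich and Wigderson, 2002). Here the seed must meet three requirements:

- It must be nearly uniform although $P$ is unknown.
- It must be nearly independent of the information from which the algorithm learns.
- It must hardly react to the deletion of any given example. In particular, it cannot be read from a few fixed positions.

We place the sample on a circle and use the position at which its lexicographically least rotation begins. This position is determined by a short window at a uniformly random location. The robustness of least windows to local edits is also the basis of document fingerprinting (Schleimer et al., 2003).

### 3.2 Classification

Call a sequence *primitive* if its cyclic rotations are distinct. Its *anchor* is the first entry at which a lexicographically least rotation begins. Given the rotation class of a primitive i.i.d. sequence, the position of the anchor is uniform.

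**Lemma 3** *Let $W$ consist of $n\ge3$ i.i.d. entries whose law has atoms of mass at most $\tau<1$. Let $L=\max\{1,\lceil3\log n/\log(1/\tau)\rceil\}$, and let $W'$ be $W$ with entry $i$ deleted. With probability at least $1-3L/n$, both sequences are primitive and have the same entry as their anchor.*

**Proof** We may assume $L\le(n-1)/2$, since otherwise the claim is vacuous. A *window* is a block of $L$ cyclically consecutive entries.

In either sequence, equality of two windows at offset $d\ne0$ imposes $L$ equalities between positions $j$ and $j+d$. These form a forest. Indeed, a cycle would require one window to contain a whole coset of the subgroup generated by $d$, and the complement of a window meets every such coset. Removing leaves one at a time shows that the equalities have probability at most $\tau^L$. Hence, except with probability $n^2\tau^L\le1/n$, the windows of $W$ are distinct and so are those of $W'$. Both sequences are then primitive, and each anchor begins the least window.

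Suppose that the least window of $W$ avoids entry $i$ and the least window of $W'$ does not straddle the deletion. Each is then a window of the other sequence, so they coincide. By rotation invariance, the two exceptions add probability at most $L/n+(L-1)/(n-1)\le 2L/n$. ■

Define
$$\kappa_m(P)=\frac1m\left(1+\frac{\log m}{\log(2/\tau(P))}\right).$$
This equals $1/m$ when $P$ has no atoms, and it is always $O(\log m/m)$.

**Theorem 4** *For every randomized binary classification algorithm $A$ there is a deterministic one, $A^*$, such that for every $P$,*
$$\beta(A^*,P)\le\beta(A,P)+C\kappa_m(P),\qquad \beta'(A^*,P)\le\beta'(A,P)+C\kappa_m(P),$$
$$R(A^*,P)\le R(A,P)+C\kappa_m(P).$$
*The algorithm $A^*$ does not need to know the position of a deleted example.*

**Proof** *Construction.* Let $\sigma$ be a uniform permutation of the $m$ positions, including an empty one if present, and put
$$\theta_{\mathcal D}(x)=\Pr_{\sigma,\mathbf r}\big(f_{\sigma\mathcal D,\mathbf r}(x)=1\big).$$
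A sample dominated by one example has little randomness in its order, so we treat that example separately. Let $\lambda(t)=\min\{1,\max\{0,8t-5\}\}$. For a given $x$, let $\lambda_y$ be $\lambda$ evaluated at the relative frequency of $(x,y)$ in the sample. At most one of $\lambda_0,\lambda_1$ is nonzero. Put
$$\tilde\theta_{\mathcal D}(x)=(1-\lambda_0-\lambda_1)\theta_{\mathcal D}(x)+\lambda_1 .$$
Discard any empty position. If $n$ examples remain and the anchor is the $a$-th of them, set $U(\mathcal D)=(a-\frac12)/n$. The output of $A^*$ is
$$F_{\mathcal D}(x)=\mathbf 1\{U(\mathcal D)<\tilde\theta_{\mathcal D}(x)\}.$$

*Stability when the anchor survives.* We treat both notions together. For $\beta$, let $\mathcal D'=\mathcal D^{\setminus i}$ and let the test point $z=(x,y)$ be independent of the sample. For $\beta'$, let $\mathcal D'=\mathcal D^i$ and $z=z_i$. Let $\gamma$ be the corresponding stability of $A$.

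Using the same $\sigma$ and $\mathbf r$ on both samples gives $\mathbf E|\theta_{\mathcal D}(x)-\theta_{\mathcal D'}(x)|\le\gamma$. Frequencies change by $O(1/m)$, so
$$\mathbf E|\tilde\theta_{\mathcal D}(x)-\tilde\theta_{\mathcal D'}(x)|\le\gamma+C/m .$$
If $\tau=1$, then $A^*$ always predicts correctly and the theorem holds. Assume $\tau<1$, and let $B$ be the event that the conclusion of Lemma 3 fails for $\mathcal D$ or for $\mathcal D^i$. Then $\Pr(B)\le6L/m$.

Outside $B$, both $U(\mathcal D)$ and $U(\mathcal D')$ lie within $1/m$ of $U(\mathcal D^{\setminus i})$. The predictions can then differ only if $U(\mathcal D^{\setminus i})$ lies within $1/m$ of the interval between $\tilde\theta_{\mathcal D}(x)$ and $\tilde\theta_{\mathcal D'}(x)$. This interval is determined by $z_i,z',z$ and the rotation class of $\mathcal D^{\setminus i}$. Given these, and if $\mathcal D^{\setminus i}$ is primitive, $U(\mathcal D^{\setminus i})$ is uniform on a grid of spacing $1/(m-1)$. Therefore
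$$\Pr\big(F_{\mathcal D}(x)\ne F_{\mathcal D'}(x),\ B^c\big)\le\gamma+C/m.\tag{2}$$

*Error.* By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event $B_0$ of probability $Ce^{-cm}$, all frequencies in $\mathcal D$ and $\mathcal D'$ are within $1/8$ of the true masses. Then $\lambda_y>0$ implies that $(x,y)$ has mass above $1/2$, so $y$ is the more likely label at $x$. Predicting $1$ with probability $\tilde\theta_{\mathcal D}(x)$ thus has expected error at most $R(A,P)+Ce^{-cm}$. Conditioning on the rotation class of $\mathcal D$ gives, for each fixed $x$,
$$\big|\mathbf E F_{\mathcal D}(x)-\mathbf E\tilde\theta_{\mathcal D}(x)\big|\le(1+3L)/m.\tag{3}$$
If $\tau\le7/8$, then $L/m\le C\kappa_m(P)$ and the proof is complete.

*A dominant example.* Suppose $z^*=(x^*,y^*)$ has mass $\tau=1-\varepsilon>7/8$. Then $\varepsilon L\le C\log m$ and $\kappa_m(P)\ge c\log m/m$. Outside $B_0$, both $F$ and $\tilde\theta$ equal $y^*$ at $x^*$ on both samples. So only test points $z\ne z^*$ matter.

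An independent test point differs from $z^*$ with probability $\varepsilon$. This factor multiplies both $\Pr(B)$ and the error in (3), which proves the bounds on $\beta$ and $R$.

For $\beta'$ we need $\Pr(B,\ z_i\neq z^*)\le C\log m/m$. If $L>(m-1)/2$, then already $\varepsilon\le C\log m/m$. Otherwise consider the exceptions in the proof of Lemma 3. Repeated windows have probability $O(1/m)$. The exceptions concerning the least windows of $\mathcal D^{\setminus i}$ and $\mathcal D^i$ are independent of $z_i$, and contribute $O(\varepsilon L/m)$.

It remains to bound the probability that $z_i\ne z^*$ and that the unique least window of $\mathcal D$ covers $i$. Let $N_j$ count the entries other than $z^*$ in window $j$. By rotation invariance, this probability is at most
$$\frac1m\mathbf E\max_jN_j\le\frac1m\log\big(m\,\mathbf Ee^{N_1}\big)\le\frac{\log m+2\varepsilon L}{m}.$$
■

### 3.3 General Losses

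The algorithm above rounds each prediction separately. On a finite domain we can instead extract a seed for $A$ itself. The output then keeps the form of an output of $A$, such as a single neural network.

**Theorem 5** *Let $|\mathcal Z|\le2^b$ with $b\ge1$. Let $A$ be a randomized algorithm with any output space and any loss in $[0,1]$. There is a deterministic algorithm $A^*$ that runs $A$ once, on a reordering of the sample and with a seed computed from the sample, such that for every $P$ with $\tau(P)<1$,*
$$\beta(A^*,P)\le\beta(A,P)+\delta,\qquad|R(A^*,P)-R(A,P)|\le\delta,\qquad\text{where }\delta=\frac{C\log(mb)}{(1-\tau(P))\,m}.$$

The proof is in Appendix A. Like $A$, this algorithm sees which position is empty.

### 3.4 Lower Bounds

The lower bounds allow the algorithm to see the empty position. Since $\mathcal D$ and $\mathcal D^i$ have the same deletion at $i$, for an independent test point we have
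$$\Pr\big(f_{\mathcal D,\mathbf r}(x)\ne f_{\mathcal D^i,\mathbf r}(x)\big)\le2\beta(A,P).\tag{4}$$

For $q\in[1/4,3/4]^K$, let $P_q$ have $x$ uniform on $\{1,\dots,K\}$ and $\Pr(y=1\mid x)=q_x$. On these distributions the rule of Example 1 has stability at most $1/m$. Its error exceeds the Bayes error by at most $\frac18+\frac12e^{-m/K}$, which is below $1/6$ when $K\le m/3$.

The next theorem therefore shows that $\kappa_m$ is the correct additive term for $\beta$ in Theorem 4, including its dependence on $\tau$. The proof combines a fixed point argument with the method of Kahn, Kalai and Linial (1988).

**Theorem 6** *Let $A$ be deterministic, with expected error within $1/6$ of the Bayes error under every $P_q$. Then for some $q\in[1/4,3/4]^K$,*
$$\beta(A,P_q)\ge\frac cm\left(1+\frac{\log m}{\log(2K)}\right).$$

**Proof** Let $g_x(\mathcal D)=f_{\mathcal D}(x)$, and let $\mu_x(q)$ be its mean under $P_q$. Consider the map sending each $q_x$ to $q_x+\frac12-\mu_x(q)$, clipped to $[1/4,3/4]$. By Brouwer's theorem it has a fixed point $q$.

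If $\mu_x(q)\ne1/2$, then $q_x$ is an endpoint and $A$ favors the wrong label at $x$. The excess error at such an $x$ exceeds $1/4$. Hence $\mu_x(q)=1/2$ for at least a third of the inputs, and $\mathbf E_x\operatorname{Var}g_x\ge1/12$.

Write $\beta=\beta(A,P_q)$ and $I_i(x)=\Pr(g_x(\mathcal D)\ne g_x(\mathcal D^i))$. By (4), $\mathbf E_xI_i(x)\le2\beta$ and $I_i(x)\le2K\beta$. With $\partial_ig=g-\mathbf E_{z_i}g$, we have
$$\|\partial_ig_x\|_2^2=I_i(x)/2,\qquad\|\partial_ig_x\|_{4/3}^2\le I_i(x)^{3/2}.$$
The Efron–Stein inequality gives $m\beta\ge1/12$. This suffices if $K>\sqrt m$ or if $m$ is bounded. So assume that $K\le\sqrt m$, that $m$ is large, and that $\beta\le\log m/m$.

Let $g=\sum_Jg_J$ be the Hoeffding decomposition and $T_\rho g=\sum_J\rho^{|J|}g_J$. If every outcome of each coordinate has mass at least $\lambda$, then $\|T_\rho g\|_2\le\|g\|_{4/3}$ for $\rho=\lambda^{1/4}/\sqrt3$ (O'Donnell, 2014, Chapter 10, General Hypercontractivity Theorem). Here $\lambda=1/(4K)$, so $\rho^{-2}=6\sqrt K$. Splitting the decomposition at $|J|=k$, for any real $k>0$, gives
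$$\operatorname{Var}g\le\frac1k\sum_i\|\partial_ig\|_2^2+\rho^{-2k}\sum_i\|T_\rho\partial_ig\|_2^2 .$$
Take $k=\log m/(8\log(6\sqrt K))$ and average over $x$:
$$\frac1{12}\le\frac{m\beta}k+m^{1/8}\cdot2m\beta\sqrt{2K\beta}.$$
The last term is $O(m^{-1/8}\log^{3/2}m)$, hence at most $1/24$. Thus $\beta\ge k/(24m)$. ■

Symmetry is much more expensive. Part (b) below shows that, for selection between two hypotheses, this is not an effect of ties.

**Theorem 7** *Let $A$ be symmetric and deterministic.*

*(a) If $K=1$ and $A$ has expected error below $1/2$ under both $P_{1/4}$ and $P_{3/4}$, then $\beta(A,P_q)\ge c/\sqrt m$ for some $q\in[1/4,3/4]$.*

*(b) Let $\mathcal X=[0,1]$ and suppose that $A$ always returns a constant classifier. Suppose its expected error is within $1/6$ of that of the better constant whenever $x$ has a density. Then $\beta(A,P)\ge c/\sqrt m$ for some $P$ under which $x$ has a density.*

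**Proof** (a) The prediction is a function $\phi(S)$ of the number $S$ of labels equal to $1$. By continuity, $\Pr(\phi(S)=1)=1/2$ for some $q$. Since $\Pr(|S-mq|\le\sqrt m)\ge3/4$, there is an $s$ with $|s-mq|\le\sqrt m$ and $\phi(s)\ne\phi(s+1)$.

By Stirling's formula, the labels other than $y_i$ sum to $s$ with probability at least $c/\sqrt m$. Resampling $y_i$ then changes the prediction with probability $2q(1-q)\ge3/8$. Now apply (4).

(b) Let $g_s(x_1,\dots,x_m)$ be the constant returned when the first $s$ inputs have label $1$ and the rest have label $0$. Choose $\xi_1,\xi_2,\dots\in(0,1)$ so that every $m$-tuple with distinct indices is a Lebesgue point of every $g_s$. Almost every i.i.d. uniform sequence has this property.

Color each set $j_1<\dots<j_m$ by the vector $(g_s(\xi_{j_1},\dots,\xi_{j_m}))_{s=0}^m$. By Ramsey's theorem, for any $n\ge m$ there are $2n$ indices all of whose $m$-subsets have the same color $(\phi(s))_{s=0}^m$.

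Draw $y=1$ with probability $q$. If $y=1$, pick $j$ uniformly among the first $n$ of these indices, and otherwise among the last $n$. Draw $x$ uniformly within distance $\delta$ of $\xi_j$.

Fix $\varepsilon>0$. For large $n$, the $m$ sampled indices are distinct with probability at least $1-\varepsilon/2$. Sorting the examples by these indices puts the labels $1$ first. By symmetry and the Lebesgue point property, for small $\delta$ the output is $\phi(S)$ with probability at least $1-\varepsilon$, for every $q$.

By assumption, $A$ returns $1$ with probability at most $1/3$ at $q=1/4$, and at least $2/3$ at $q=3/4$. For $\varepsilon<1/6$, the argument of (a) therefore applies to $\phi$ and gives $2\beta\ge c/\sqrt m-2\varepsilon$ at some $q$. Take $\varepsilon$ small. ■

For comparison, apply Theorem 4 to the rule that copies a uniformly chosen training label. When $x$ has a density, the resulting deterministic algorithm almost surely returns a constant. Its excess error is at most $1/8+O(1/m)$ and its stability is $O(1/m)$.

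## 4. Stability of Deterministic Subbagging

Let $A$ now be an arbitrary binary classification algorithm trained on $p<m$ examples, with expected error $R_p(A,P)$. Nothing is assumed about its stability. Let $\theta_{\mathcal D}(x)$ be the probability that $A$ predicts $1$ at $x$ when trained on $p$ examples drawn from $\mathcal D$ without replacement. Ordinary subbagging compares $\theta_{\mathcal D}(x)$ with $1/2$. We change this threshold.

### 4.1 Thresholds Read from the Order

**Corollary 8** *If $p\le m/2$, there is a deterministic algorithm that under every $P$ has hypothesis stability at most $\sqrt p/m+C\kappa_m(P)$ and expected error at most $R_p(A,P)+C\kappa_m(P)$.*

**Proof** Use the standard coupling $\mathbf 1\{\mathbf r<\theta_{\mathcal D}(x)\}$, with $\mathbf r$ uniform on $[0,1]$. This randomized classifier has error $R_p(A,P)$. Its stability is $\mathbf E|\theta_{\mathcal D}(x)-\theta_{\mathcal D^{\setminus i}}(x)|\le\sqrt p/m$, by Lemma 2. Apply Theorem 4. ■

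### 4.2 Thresholds Read from the Label Count

A symmetric algorithm cannot use the order, but it can use the fluctuations of the number $S$ of labels equal to $1$. For an integer $w\ge1$, define
$$F_{\mathcal D}(x)=\mathbf 1\left\{\frac{S\bmod w}{w}<\theta_{\mathcal D}(x)\right\}.\tag{5}$$
The same $p$ and $w$ are used on $\mathcal D^{\setminus i}$. This classifier is symmetric and deterministic. Comparing a signal with a sawtooth is the classical device of pulse-width modulation (Black, 1953).

**Theorem 9** *There are absolute constants $c_0,C>0$ with the following property. Let $p\le m/8$, let $q=P(y=1)$, and suppose*
$$1\le w\le c_0\frac{\sqrt{mq(1-q)}}{\log m}.$$
*Then for every base algorithm $A$, every $x$ and every $i$,*
$$\Pr\big(F_{\mathcal D}(x)\ne F_{\mathcal D^{\setminus i}}(x)\big)\le\frac Cw,\qquad\big|\mathbf EF_{\mathcal D}(x)-\mathbf E\theta_{\mathcal D}(x)\big|\le\frac{C\log m}w.$$
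*In particular, (5) has hypothesis stability at most $C/w$ and expected error within $C\log m/w$ of $R_p(A,P)$.*

For $q$ bounded away from $0$ and $1$ and large $m$, one can take $w$ of order $\sqrt m/\log m$. This matches Theorem 7(a) up to a factor $\log m$.

The difficulty is that the threshold and the vote are functions of the same unordered sample. A base algorithm might keep its vote close to the threshold. We show in Appendix B that subsampling prevents this.

### 4.3 Bounds for VC Classes

**Theorem 10** *Let $\mathcal H$ have VC dimension $d$ and at least two elements, and let $C\sqrt{d/m}\le\alpha\le1/8$. Consider the algorithms whose expected error is within $\alpha$ of the best error in $\mathcal H$ under every $P$. Let $\beta_{\rm rand}$, $\beta_{\rm det}$ and $\beta_{\rm sym}$ be the infimum of $\sup_P\beta(A,P)$ over such algorithms that are randomized, deterministic, and symmetric deterministic, respectively. Then*
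$$\frac c{\alpha m}\le\beta_{\rm rand}\le\frac{C\sqrt d}{\alpha m},$$
$$\frac cm\Big(\frac1\alpha+\log m\Big)\le\beta_{\rm det}\le\frac Cm\Big(\frac{\sqrt d}\alpha+\log m\Big),\qquad\beta_{\rm sym}\ge\frac c{\sqrt m}.$$
*The lower bounds persist if only distributions with $1/4\le P(y=1)\le3/4$ are considered. On that family, $\beta_{\rm sym}\le C\log m/\sqrt m$ provided $\alpha\ge C(\sqrt d+\log^2m)/\sqrt m$.*

**Proof** Empirical risk minimization on $p$ examples has expected excess error at most $C\sqrt{d/p}$ (see Devroye and Lugosi, 2001). Take $p=\lceil Cd/\alpha^2\rceil\le m/2$. Corollary 8 and its proof give the first two upper bounds. Theorem 9 with $p=\lfloor m/8\rfloor$ gives the last.

For the lower bounds, concentrate $x$ at a point where two members of $\mathcal H$ disagree. Theorem 6 with $K=1$ gives the term $\log m/m$, and Theorem 7(a) gives the bound on $\beta_{\rm sym}$.

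Finally, let $\mu(q)$ be the probability that an algorithm predicts $1$ under $P_q$. Accuracy forces $\mu(\frac12-2\alpha)\le\frac14$ and $\mu(\frac12+2\alpha)\ge\frac34$. The derivative $|\mu'(q)|$ is at most the sum over $i$ of the probability that flipping $y_i$ changes the prediction. By (4), this is at most $Cm\beta(A,P_q)$ on $[1/4,3/4]$. Integrating gives $\sup_q\beta(A,P_q)\ge c/(\alpha m)$. ■

These results have two consequences for the existing theory.

- No deterministic classifier that learns a single noisy label, in the sense of Theorem 6, has stability $O(1/m)$ under all distributions. The usual convention for nearest neighbors, that ties are absent or broken at random, cannot be replaced by any deterministic rule.
- For fixed $d$, $\alpha$ and $\delta$, the best distribution-free value of (1) has order $m^{-1/2}$ for randomized algorithms and $\sqrt{\log m/m}$ for deterministic ones. For symmetric deterministic algorithms it is at least of order $m^{-1/4}$.

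## 5. Conclusions

For binary classification, giving up randomization costs an additive $\Theta(\log m/m)$ in worst-case hypothesis stability, and only $O(1/m)$ when the distribution has no atoms. Giving up asymmetry as well imposes a barrier of order $1/\sqrt m$. Subbagging with a deterministic threshold nearly reaches that barrier for any base classifier when neither label is rare.

Our accuracy guarantees are in expectation. The constructions use exact averages or a table of seeds, and we make no claim of computational efficiency. Three questions about symmetric algorithms remain open: the logarithmic gap between Theorems 7 and 9, the optimal rate when one label is rare, and whether Theorem 7(b) holds for algorithms allowed to return nonconstant classifiers.

## Appendix A. Proof of Theorem 5

We combine Lemma 3 with von Neumann's pairing and the seed reduction of Newman (1991).

*Construction.* Group the positions into $n=\lfloor m/2\rfloor$ consecutive pairs, leaving one position over if $m$ is odd. The *letter* of a pair is its unordered content. Letters have atoms of mass at most $\tau$. A pair is *untied* if its two examples differ, which has probability at least $1-\tau$. Given all letters, the orientations of the untied pairs are independent fair bits.

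Let $k$ be least such that $2^k\ge Cm^3b$. Find the anchor of the sequence of letters, skipping a pair that has an empty position. Let $J$ list the first $k$ untied pairs met cyclically from the anchor, and let $t\in\{0,1\}^k$ be their orientations. Write $\mathcal D[J,\omega]$ for the sample with these pairs reoriented according to $\omega\in\{0,1\}^k$.

Given a table $(\omega_t,\mathbf r_t)_{t\in\{0,1\}^k}$, the algorithm $A^*$ returns $f_{\mathcal D[J,\omega_t],\mathbf r_t}$. If there are fewer than $k$ untied pairs, it runs $A$ with a fixed seed.

*The table.* For every $\mathcal D$, $J$, $z$ and $i$, consider the two $[0,1]$-valued functions of $(\omega,\mathbf r)$
$$\ell(f_{\mathcal D[J,\omega],\mathbf r},z),\qquad\left|\ell(f_{\mathcal D[J,\omega],\mathbf r},z)-\ell(f_{\mathcal D[J,\omega]^{\setminus i},\mathbf r},z)\right|.\tag{6}$$
A list $J$ is determined by a subset and a starting point, so there are at most $e^{Cmb}$ such functions. Draw the entries of the table independently, with $\omega_t$ uniform and $\mathbf r_t$ distributed as the seed of $A$. By Hoeffding's inequality and a union bound, some table makes the average of every function in (6) lie within $1/m$ of its expectation. Fix this table. It does not depend on $P$.

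*Analysis.* Let $h=\lceil C(k+\log m)/(1-\tau)\rceil$. We may assume $h<n$, since otherwise the bounds are trivial. By Chernoff's inequality, with probability at least $1-1/m$ every $h$ cyclically consecutive pairs include $k$ untied ones.

Fix $i$. Except with further probability $(3L+h)/n$, three more things hold: the letters are primitive, their anchor survives deletion of position $i$, and position $i$ is outside the $h$ pairs starting at the anchor. Call the intersection of all these events $G$. It depends only on the letters, and $\Pr(G^c)\le C\log(mb)/((1-\tau)m)$.

On $G$, the samples $\mathcal D$ and $\mathcal D^{\setminus i}$ produce the same $J$ and $t$. Condition on $z$, the letters, and everything outside the pairs in $J$. Then $t$ is uniform, so the conditional loss and instability of $A^*$ are the table averages of (6).

For an independent uniform $\omega$, the sample $\mathcal D[J,\omega]$, taken to be $\mathcal D$ when $J$ is undefined, has law $P^m$. The expectations of (6) therefore integrate to the error of $A$ and to its instability at position $i$. The total discrepancy is at most $1/m+\Pr(G^c)$. ■

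## Appendix B. Proof of Theorem 9

Fix $x$. Write $\theta=\theta_{\mathcal D}(x)$ and $V=S/w-\theta$. Let $\{\cdot\}$ denote the fractional part and $\|\cdot\|$ the distance to the integers. Then
$$F_{\mathcal D}(x)=\lfloor S/w\rfloor-\lfloor V\rfloor=\theta+\{V\}-\{S/w\}.\tag{7}$$
We will prove
$$\mathbf E\frac1{1+w^2\|V-a\|^2}\le\frac Cw\quad\text{for all real }a,\tag{8}$$
$$\left|\mathbf E\{V\}-\tfrac12\right|\le\frac{C\log m}w.\tag{9}$$
Taking a base algorithm that always predicts $0$ shows that both also hold with $S/w$ in place of $V$. The accuracy claim then follows from (7) and (9).

For stability, delete a uniformly chosen example and let $V'$ be the new value of $V$. By Lemma 2, $\mathbf E[(V-V')^2\mid\mathcal D]\le4/w^2$. The floors of $V$ and $V'$ can differ only if $|V-V'|\ge\|V\|$. By Chebyshev's inequality this has conditional probability at most $5/(1+w^2\|V\|^2)$, whose mean is at most $C/w$ by (8). The same argument applies to $S/w$. By symmetry the bound holds for each fixed $i$.

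To prove (8) and (9), we continue the label count into the complex plane, where the estimates are easy, and then descend toward the real axis. A similar descent is used for local laws of random matrices (Erdős, Schlein and Yau, 2009).

### B.1 Two Periodic Functions

For $\operatorname{Im}\zeta>0$, put
$$H(\zeta)=\mathrm i\cot\pi\zeta=\frac{\mathrm i}\pi\sum_{n\in\mathbb Z}\frac1{\zeta-n},\qquad\Lambda(\zeta)=-\log(1-e^{2\pi\mathrm i\zeta}),$$
with the series summed symmetrically, and
$$\Pi(\zeta)=\operatorname{Re}H(\zeta)=\frac1\pi\sum_n\frac{\operatorname{Im}\zeta}{|\zeta-n|^2}.$$
We have $\Lambda'=\pi\mathrm i(H-1)$ and
$$|H(\zeta)|\le1+\frac1{\operatorname{Im}\zeta},\qquad|\Lambda(\zeta)|\le-\log(1-e^{-2\pi\operatorname{Im}\zeta}).\tag{10}$$
At a real non-integer $t$, the boundary value of $\operatorname{Im}\Lambda$ is $\pi(\frac12-\{t\})$. Also $|\operatorname{Im}\Lambda|\le\pi/2$ and $|\Lambda'(\zeta)|\le C/\operatorname{dist}(\zeta,\mathbb Z)$. Hence, for real $t$ and $|\zeta-t|\le4/w$,
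$$\left|\operatorname{Im}\Lambda(\zeta)-\pi(\tfrac12-\{t\})\right|\le\frac C{1+w\|t\|}.\tag{11}$$

**Lemma 11** *Suppose $\zeta$ and $\zeta+\Delta$ have imaginary parts at least $\delta>0$. Then*
$$|H(\zeta+\Delta)-H(\zeta)-H'(\zeta)\Delta|\le|\Delta|^2\,\Pi(\zeta)/\delta^2,$$
$$|\Lambda(\zeta+\Delta)-\Lambda(\zeta)-\Lambda'(\zeta)\Delta|\le C|\Delta|^2\log(2+|\Delta|/\delta)\,\Pi(\zeta)/\delta .$$
*If $|\Delta|\le4\delta$, then also $\Pi(\zeta)\le125\,\Pi(\zeta+\Delta)$.*

**Proof** Note that $\sum_n|\zeta-n|^{-2}\le\pi\Pi(\zeta)/\delta$. The first remainder equals
$$\frac{\mathrm i}\pi\sum_n\frac{\Delta^2}{(\zeta-n)^2(\zeta+\Delta-n)},$$
which gives the first bound. Integrating $\Lambda'$ bounds the second remainder by
$$|\Delta|^2\sum_n\frac1{|\zeta-n|}\int_0^1\frac{dt}{|\zeta+t\Delta-n|}.$$
If $|\Delta|\le|\zeta-n|/2$, the integral is at most $2/|\zeta-n|$. Otherwise we use that its denominator is at least $\max\{\delta,|\Delta||t-t_0|\}$ for some real $t_0$. The integral is then at most $C|\Delta|^{-1}\log(2+|\Delta|/\delta)$, and $|\Delta|^{-1}\le2/|\zeta-n|$. This gives the second bound.

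For the last claim, compare the two series termwise, using $|\zeta+\Delta-n|\le5|\zeta-n|$ and $\operatorname{Im}\zeta\le5\operatorname{Im}(\zeta+\Delta)$. ■

### B.2 Continuing the Vote

Put $\mu=mq$, $\nu=m(1-q)$ and $N=mq(1-q)$. Then $\mu,\nu\ge N\ge(w\log m/c_0)^2$. We take $c_0$ small enough for the estimates below. In particular, terms of size $Ce^{-cN}$ are at most $m^{-3}$.

Take two independent i.i.d. sequences of examples, from $P$ conditioned on $y=1$ and on $y=0$. Choose at random $k$ of the first $s$ positive examples and $p-k$ of the first $t$ negative ones, and give them to $A$ in random order. Let $M^k_{s,t}\in[0,1]$ be the probability, given the two sequences, that $A$ predicts $1$ at $x$. Given $S=s$, we may realize $\theta$ as $\sum_kW_k(s)M^k_{s,m-s}$, where
$$W_k(v)=\binom vk\binom{m-v}{p-k}\Big/\binom mp$$
is a polynomial in $v$. Let $\mathcal K=\{k:0\le k\le\mu/4,\ 0\le p-k\le\nu/4\}$, and define
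$$T_{s,t}(v)=\sum_{k\in\mathcal K}W_k(v)M^k_{s,t},\qquad V_{s,t}(v)=\frac vw-T_{s,t}(v),\qquad V_s=V_{s,m-s}.$$
Let $s_0=\lceil\mu-N/4\rceil$ and $s_1=\lfloor\mu+N/4\rfloor$. Sums over $s$ run over $s_0\le s<s_1$ unless indicated otherwise. By Bernstein's inequality, $S$ falls outside this range with probability at most $m^{-3}$.

Within the range, a subsample has on average at most $5\mu/32$ positive and $5\nu/32$ negative examples, because $p\le m/8$. Chernoff's bound for sampling without replacement then gives
$$|V-V_s(s)|\le\sum_{k\notin\mathcal K}W_k(s)\le m^{-3}\quad\text{when }S=s.\tag{12}$$

Let $v=u+\mathrm i\eta$ with $|u-\mu|\le N/3$ and $|\eta|\le2\sqrt N$, and let $n=\lfloor u\rfloor$. For $0\le j<k\le\mu/4$ we have $n-j\ge\mu/4$, so
$$\frac{|v-j|}{n-j}\le\exp\left(\frac4\mu+\frac{8\eta^2}{\mu^2}\right).$$
The product over $j<k$ is at most $e^9$. The other binomial coefficient is treated in the same way. Thus $|W_k(v)|\le e^{18}W_k(n)$ for $k\in\mathcal K$, and
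$$\sum_{k\in\mathcal K}|W_k(v)|\le C.\tag{13}$$

Let $Q$ be the smaller rectangle $|u-\mu|\le N/4$, $0\le\eta\le\sqrt N$. Cauchy's estimate gives $|T'_{s,t}|\le C/\sqrt N\le1/(2w)$ on $Q$. Since $T_{s,t}$ is real on the real axis, for $v,v'\in Q$ we obtain
$$|V_{s,t}(v)-V_{s,t}(v')|\le\frac{2|v-v'|}w,\qquad\operatorname{Im}V_{s,t}(u+\mathrm i\eta)\ge\frac\eta{2w}.\tag{14}$$

Fix a real $a$. For $v\in Q$ with $\eta\ge1$, define
$$H_s(v)=\mathbf EH(V_s(v)-a),\qquad\Lambda_s(v)=\mathbf E\Lambda(V_s(v)-a),\qquad\Pi_s=\operatorname{Re}H_s.$$
The first two functions are analytic. By (14) and the last part of Lemma 11,
$$\Pi_s(s+\mathrm i\eta)\le C\int_s^{s+1}\Pi_s(u+\mathrm i\eta)\,du.\tag{15}$$

The main point is that these functions depend on $s$ only to second order: for $s_0<s<s_1$,
$$|H_{s-1}(v)-H_s(v)|\le\frac{Cw^2}{N\eta^2}\Pi_s(v),\qquad|\Lambda_{s-1}(v)-\Lambda_s(v)|\le\frac{Cw\log m}{N\eta}\Pi_s(v).\tag{16}$$

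To see this, condition on the unordered collections of the first $s$ positive and the first $m-s+1$ negative examples. They determine $\zeta=V_{s,m-s+1}(v)-a$. By exchangeability, $V_{s-1}(v)-a$ is obtained by deleting a uniform positive example, and $V_s(v)-a$ by deleting a uniform negative one.

In each case, Lemma 2 applied to each $M^k$, together with (13) and Minkowski's inequality, shows that the increment $\Delta$ has conditional mean zero and conditional second moment at most $C/N$. Also $|\Delta|\le C$. Apply Lemma 11 with $\delta=\eta/(2w)$. The linear terms vanish in expectation, which gives (16) with $\mathbf E\Pi(\zeta)$ in place of $\Pi_s(v)$.

The same estimate gives
$$|\Pi_s(v)-\mathbf E\Pi(\zeta)|\le\frac{Cw^2}N\,\mathbf E\Pi(\zeta)\le\frac12\mathbf E\Pi(\zeta).$$
So $\mathbf E\Pi(\zeta)\le2\Pi_s(v)$, and (16) follows.

### B.3 Proof of (8)

Let $b(s)=\Pr(S=s)$ and
$$\Phi(\eta)=\sum_sb(s)\int_s^{s+1}H_s(u+\mathrm i\eta)\,du.$$
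By analyticity,
$$\Phi'(\eta)=\mathrm i\sum_sb(s)\big[H_s(s+1+\mathrm i\eta)-H_s(s+\mathrm i\eta)\big].$$
Group together the terms evaluated at the same point $s+\mathrm i\eta$. Apart from two endpoint terms, they have the form
$$b(s)(H_{s-1}-H_s)+(b(s-1)-b(s))H_{s-1}.$$
The binomial weights are unimodal and at most $C/\sqrt N$, so their total variation is at most $C/\sqrt N$. By (10) and (14)–(16), for $1\le\eta\le w$,
$$|\Phi'(\eta)|\le\frac{Cw^2}{N\eta^2}\operatorname{Re}\Phi(\eta)+\frac{Cw}{\sqrt N\,\eta}.$$
For $w\le\eta\le\sqrt N$, (10) and (14) give $\operatorname{Re}\Phi(\eta)\le C$ directly. Gronwall's inequality, applied downward from $\eta=w$, gives
$$\operatorname{Re}\Phi(\eta)\le C\left(1+\frac{w\log w}{\sqrt N}\right)e^{Cw^2/N}\le C$$
on $[1,w]$ as well. By (15),
$$\sum_sb(s)\,\Pi_s(s+\mathrm i\eta)\le C\qquad(1\le\eta\le\sqrt N).\tag{17}$$

Take $\eta=1$. When $S=s$, (12) and (14) show that $V_s(s+\mathrm i)$ is within $4/w$ of $V$ and has imaginary part at least $1/(2w)$. Keeping one term of the series for $\Pi$ gives
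$$\Pi(V_s(s+\mathrm i)-a)\ge\frac{cw}{1+w^2\|V-a\|^2}.$$
Together with (17), this proves (8).

### B.4 Proof of (9)

Set $a=0$ and continue the binomial weights analytically:
$$b(v)=\frac{m!\,q^v(1-q)^{m-v}}{\Gamma(v+1)\Gamma(m-v+1)}.$$
On $Q$, the expansion $(\Gamma'/\Gamma)(v+1)=\log v+O(1/|v|)$ gives $|b'(v)/b(v)|\le C(1+|v-\mu|)/N$. Hence $b(u)\le Cb(s)$ for $u\in[s,s+1]$, and
$$\sum_s\sup_{s\le u\le s+1}|b(u+\mathrm i)-b(s)|\le\frac{C(1+\mathbf E|S-\mu|)}N\le\frac C{\sqrt N}.\tag{18}$$
Moreover,
$$\left|\frac{\Gamma(u+1)}{\Gamma(u+1+\mathrm i\eta)}\right|^2=\prod_{j\ge1}\left(1+\frac{\eta^2}{(u+j)^2}\right)\le e^{\eta^2/u}.$$
Applying this at $u$ and at $m-u$ shows that $|b(u+\mathrm i\eta)|\le Cb(u)$ on $Q$.

Now put
$$\Psi(\eta)=\sum_s\int_s^{s+1}b(u+\mathrm i\eta)\Lambda_s(u+\mathrm i\eta)\,du .$$
By (10) and (14), $|\Lambda_s|\le C\log m$ for $\eta\ge1$, and $|\Psi(\sqrt N)|\le Ce^{-\pi\sqrt N/w}\le C/m$. Differentiating and regrouping as before gives
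$$\Psi'(\eta)=\mathrm i\sum_{s_0<s<s_1}b(s+\mathrm i\eta)\,(\Lambda_{s-1}-\Lambda_s)(s+\mathrm i\eta)+O(m^{-3}\log m),$$
where the error accounts for the two endpoints. By (16) and (17), the sum has modulus at most $Cw\log m/(N\eta)$. Integrating over $[1,\sqrt N]$ yields
$$|\Psi(1)|\le\frac Cm+\frac{Cw\log^2m}N\le\frac Cw.\tag{19}$$

It remains to compare $\Psi(1)$ with $\mathbf E\{V\}$. By (18), replacing $b(u+\mathrm i)$ by $b(s)$ changes $\Psi(1)$ by at most $C\log m/\sqrt N\le C/w$. When $S=s$ and $u\in[s,s+1]$, (12) and (14) give $|V_s(u+\mathrm i)-V|\le4/w$. So (11) implies
$$\left|\operatorname{Im}\Psi(1)-\pi\,\mathbf E\big(\tfrac12-\{V\}\big)\right|\le\frac Cw+C\,\mathbf E\frac1{1+w\|V\|}.$$
By (8), each interval of length $1/w$ modulo one contains $V$ with probability at most $C/w$. Summing over $w$ such intervals bounds the last expectation by $C\log m/w$. With (19), this proves (9) and the theorem. ■

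## References

[1] Barber, R. F., and Samworth, R. J. (2026), "Algorithmic stability via ensembling", arXiv:2609.10428.

[2] Black, H. S. (1953), *Modulation Theory*, Van Nostrand.

[3] Bousquet, O., and Elisseeff, A. (2002), "Stability and generalization", *Journal of Machine Learning Research*, 2:499–526.

[4] Breiman, L. (1996), "Bagging predictors", *Machine Learning*, 24:123–140.

[5] Chakraborty, A., Luo, Y., and Barber, R. F. (2026), "Stability and accuracy trade-offs in statistical estimation", arXiv:2601.11701.

[6] Dagan, Y., and Feldman, V. (2020), "PAC learning with stable and private predictions", *COLT*.

[7] Devroye, L., and Lugosi, G. (2001), *Combinatorial Methods in Density Estimation*, Springer.

[8] Devroye, L., and Wagner, T. (1979), "Distribution-free performance bounds for potential function rules", *IEEE Transactions on Information Theory*, 25(5):601–604.

[9] Elisseeff, A., Evgeniou, T., and Pontil, M. (2005), "Stability of randomized learning algorithms", *Journal of Machine Learning Research*, 6:55–79.

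[10] Erdős, L., Schlein, B., and Yau, H.-T. (2009), "Local semicircle law and complete delocalization for Wigner random matrices", *Communications in Mathematical Physics*, 287:641–655.

[11] Goldreich, O., and Wigderson, A. (2002), "Derandomization that is rarely wrong from short advice that is typically good", *RANDOM*.

[12] Hopkins, M., and Moran, S. (2025), "The role of randomness in stability", arXiv:2502.08007.

[13] Kahn, J., Kalai, G., and Linial, N. (1988), "The influence of variables on Boolean functions", *FOCS*.

[14] Kearns, M., and Ron, D. (1999), "Algorithmic stability and sanity-check bounds for leave-one-out cross-validation", *Neural Computation*, 11(6):1427–1453.

[15] Newman, I. (1991), "Private vs. common random bits in communication complexity", *Information Processing Letters*, 39:67–71.

[16] O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

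[17] Schleimer, S., Wilkerson, D. S., and Aiken, A. (2003), "Winnowing: local algorithms for document fingerprinting", *SIGMOD*.

[18] Soloff, J. A., Barber, R. F., and Willett, R. (2024a), "Bagging provides assumption-free stability", *Journal of Machine Learning Research*, 25.

[19] Soloff, J. A., Barber, R. F., and Willett, R. (2024b), "Building a stable classifier with the inflated argmax", *NeurIPS*.

[20] von Neumann, J. (1951), "Various techniques used in connection with random digits", *National Bureau of Standards Applied Mathematics Series*, 12:36–38.
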